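# Provable Cost of the $1/\sqrt k$ Schedule in Adam: Exponential Overshoot under $(L_0,L_1)$-Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffled Adam with learning rate $\eta_1/\sqrt k$ is known to converge, for every data order, on $(L_0,L_1)$-smooth finite sums with strong growth. The known proof takes $\eta_1$ small without loss of generality, and gives a constant polynomial in $L_1$ and the dimension $d$. We determine the true constant. We consider $n$ nonnegative components with $L_0=0$ and growth constant $2$, dimension $d\ge2$, stabilizer $\varepsilon=0$, fixed $\beta_1$, and $\beta_2$ close enough to $1$. With $K=d/(1-\beta_2)$ and initial loss $\Delta$, the worst case over problems and orders of the smallest gradient norm in $T$ epochs is, for large $T$ and up to constant factors,

$$\frac{\Delta}{n\eta_1\sqrt T}\exp\big(\Theta(n^2\eta_1^2L_1^2K\log K)\big).$$

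The loss itself can rise by the same exponential factor. Even with the best accuracy-independent $\eta_1$, Adam needs $\Theta(K\log K\cdot L_1^2\Delta^2/\epsilon^2)$ epochs to reach gradient norm $\epsilon$ as $\epsilon\to0$. Gradient descent with a constant step chosen from $L_1$ and $\Delta$ needs $O(L_1^2\Delta^2/\epsilon^2)$ iterations. Capping the early learning rates removes the exponential factor.

## 1 Introduction

We study Adam (Kingma & Ba, 2015) on the finite sum

$$\min_{w\in\mathbb R^d} f(w)=\sum_{i=0}^{n-1}f_i(w),\qquad f_i\ge0. \tag{1}$$

Under the $(L_0,L_1)$-smooth condition of J. Zhang et al. (2020), the curvature of each $f_i$ may grow linearly with its gradient norm. The paper *Provable Benefit of Adaptivity in Adam*, cited below as [PBA], analyzes shuffled Adam in this setting with learning rate $\eta_k=\eta_1/\sqrt k$ in epoch $k$. Under strong growth and with $\varepsilon=0$, it proves the rate $O(\log T/\sqrt T)$ for every sequence of permutations. It contrasts this rate with examples on which gradient descent (GD) diverges or is slow.

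The strength of this comparison depends on the constant inside the $O(\cdot)$, which raises three questions.

1. [PBA] describes the constant as $O(L_0^2+L_1^2)$, but computes it after assuming that $\eta_1$ is small (Remark 10 there). What does a general $\eta_1$ cost?
2. Remark 3 of [PBA] conjectures that the dependence on $d$ comes from the proof technique. Can it be removed from the rate?
3. Is Adam with this schedule faster than a well-tuned GD?

We answer all three for Adam with $\varepsilon=0$, a fixed $\beta_1$, and the initialization used in the proof of [PBA]. The answers depend on

$$K=\frac d{1-\beta_2},\qquad \Lambda=n\eta_1L_1\sqrt K .$$

**We bound the constant from both sides.**

- For $d\ge2$, $\beta_2\ge\beta_1$ and large $K$, we construct problems on which Adam in cyclic order multiplies the loss by $K^{\Omega(\Lambda^2)}$. The same factor multiplies its convergence rate (Theorem 1). This includes full-batch Adam.
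- Under strong growth and for $\beta_2$ above a threshold, the factor is at most $K^{O(\Lambda^2)}$, for every $\eta_1$ and every order (Theorem 2). Hence the exponent has the right order in $n,d,\eta_1,L_1$ and $1-\beta_2$ simultaneously.

**These bounds limit how far the result of [PBA] can be improved.**

- For fixed $\eta_1$, the constant is not polynomial in $L_1$ or in $d$. No choice of $\eta_1$ makes it dimension-free (Remark 1).
- When $L_0=0$, the best accuracy-independent $\eta_1$ leaves Adam slower than constant-step GD by a factor of order at least $K\log K$, in the worst case and at high accuracy (Corollary 1).
- With capped early learning rates, the epoch complexity is linear in the initial loss up to logarithms, rather than quadratic (Corollary 2).

Section 2 reviews related works and Section 3 fixes the setting. Section 4 states the results and explains the proofs, which are given in full in the appendices.

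## 2 Related works

**Convergence analysis for Adam.** Shi et al. (2021) and Y. Zhang et al. (2022; 2026) prove convergence of shuffled RMSProp and Adam for large $\beta_2$ under $L$-smoothness. [PBA] and its later version (Wang et al., 2024a) treat $(L_0,L_1)$-smoothness. Li et al. (2023) and Jin et al. (2026) treat independent sampling under generalized smoothness, with learning rates restricted by the problem parameters. The lower bounds of Jin et al. (2026) are driven by rare noise events, whereas ours needs no noise.

**The cost of an untuned learning rate.** The closest results concern other algorithms (Table 1). Yang et al. (2023) show that untuned SGD pays an exponential factor under $L$-smoothness, and that several adaptive methods avoid it. Hübler et al. (2024) show that an exponential factor returns for normalized momentum methods under $(L_0,L_1)$-smoothness. Their lower bound comes from the first step alone, and its exponent is linear in $L_1$. Our exponent is quadratic, and it accumulates over many epochs that each move less than $1/L_1$.

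| Work | Method | Upper factor | Lower factor |
|---|---|---|---|
| Yang et al. (2023) | SGD, $L$-smooth | $e^{O(\eta^2L^2)}$ | $e^{\Omega(\eta^2L^2)}$ |
| Hübler et al. (2024) | normalized momentum | $e^{L_1^2}$ at rate $t^{-3/4}/7$ | $e^{\eta L_1/4}$ at rate $\eta t^{-\alpha}$ |
| [PBA] | shuffled Adam | polynomial, for small $\eta_1$ | none |
| This work | shuffled Adam | $e^{O(\Lambda^2\log K)}$ | $e^{\Omega(\Lambda^2\log K)}$ |

Table 1: Factors caused by the initial learning rate. The last row holds under the conditions of Theorems 1 and 2.

**Comparison with GD.** Wang et al. (2024b) show that a scalar version of Adam with a tuned constant rate has complexity linear in the initial gap, while GD and AdaGrad have a quadratic dependence. Crawshaw & Liu (2025) prove quadratic lower bounds for stochastic AdaGrad variants. We show that Adam's schedule can also force the quadratic dependence, and we find the order of its coefficient.

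**Borrowed techniques.** Hiding an ascent between consecutive queries is a known device (Hübler et al., 2024; Tao et al., 2026). Lemma 2 uses the logarithmic telescoping of Défossez et al. (2022). Appendix B uses the momentum-corrected sequence of [PBA]. Example 1 is in the spirit of the counterexamples to sign descent of Karimireddy et al. (2019).

## 3 Preliminaries

**Notations.** Norms are Euclidean. Products, quotients and roots of vectors are coordinatewise, with $0/0=0$. The letters $c,C$ denote positive constants that depend only on $\beta_1$ and may change between occurrences. The same convention applies to $O,\Omega,\Theta$. We write $\delta=1-\beta_2$ and $K=d/\delta$.

**Formal definition of Adam.** Steps are numbered $t=0,1,\dots$. Epoch $k\ge1$ is $I_k=\{(k-1)n,\dots,kn-1\}$, and $k(t)$ is the epoch containing $t$. In each epoch the indices $\tau_t$ form a permutation of $\{0,\dots,n-1\}$. The *cyclic order* is $\tau_t=t\bmod n$. With $g_t=\nabla f_{\tau_t}(w_t)$,

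$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t,&\quad \nu_t&=\beta_2\nu_{t-1}+\delta g_t^2,\\
u_t&=m_t/(\sqrt{\nu_t}+\varepsilon),& w_{t+1}&=w_t-\eta_{k(t)}u_t .
\end{aligned}\tag{2}
$$

Unless stated otherwise, $\varepsilon=0$ and we use the initialization of [PBA, Remark 10]: $m_{-1}=\nabla f_j(w_0)$ for some $j$, and $\nu_{-1}=\max_j\nabla f_j(w_0)^2$ coordinatewise. We set

$$x_k=w_{(k-1)n},\qquad \Delta=f(w_0),\qquad R_k=n\eta_kL_1\sqrt K,\qquad \Lambda=R_1 .$$

**Assumption 1** ($(L_0,L_1)$-smooth condition). *Here $L_0\ge0$ and $L_1>0$. Each $f_i$ is nonnegative and differentiable, and whenever $\|w-w'\|\le1/L_1$,*

$$\|\nabla f_i(w)-\nabla f_i(w')\|\le(L_0+L_1\|\nabla f_i(w)\|)\|w-w'\|.$$

**Assumption 2** (Strong growth). *For some $\rho\ge1$ and all $w$, $\ \sum_i\|\nabla f_i(w)\|^2\le\frac\rho n\|\nabla f(w)\|^2$.*

These are the assumptions of [PBA] with $D_0=0$ and $D_1=\rho/n$, the case in which that paper guarantees a vanishing gradient. An example with $L_0=0$ also satisfies Assumption 1 for every $L_0>0$.

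**Lemma 1.**

(a) *If $\beta_1\le\beta_2$, then $|u_t|\le\delta^{-1/2}$ coordinatewise. Hence the path in epoch $k$ has length at most $R_k/L_1$.*

(b) *Assumption 1 implies $\|\nabla f_i\|+L_0/L_1\le2L_1(f_i+L_0/L_1^2)$.*

(c) *If $h\ge0$ has a locally Lipschitz gradient and $\|\nabla^2h\|\le L\|\nabla h\|$ almost everywhere, then $\|\nabla h(w')-\nabla h(w)\|\le(e^{L\|w'-w\|}-1)\|\nabla h(w)\|$. In particular, $h$ satisfies Assumption 1 with constants $(0,2L)$.*

*Proof.* (a) By convexity and induction, $\delta m_t^2\le\beta_1\delta m_{t-1}^2+\delta g_t^2\le\nu_t$. (b) A step of length $1/L_1$ against the gradient gives $0\le f_i-\|\nabla f_i\|/L_1+(L_0+L_1\|\nabla f_i\|)/(2L_1^2)$. (c) Apply Grönwall's inequality on almost every segment, then use continuity. ∎

## 4 Main Result

### 4.1 The constant in Adam's rate is exponential

**Theorem 1** (Lower bound). *For each $\beta_1\in[0,1)$ there are $c,C,K_0>0$ with the following property. Let $n\ge1$, $d\ge2$, $\beta_2\in[\beta_1,1)$ and $K\ge K_0$. Let $\eta_1,L_1,\Delta>0$ and*

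$$T\ge T_0:=(1+\Lambda^{-2})K^{C(1+\Lambda^2)} .$$

*There is a problem with $f(w_0)=\Delta$, satisfying Assumptions 1 and 2 with $L_0=0$ and $\rho=2$, on which Adam with $\varepsilon=0$, $\eta_k=\eta_1/\sqrt k$ and cyclic order satisfies*

$$f(x_T)\ge c\Delta K^{c\Lambda^2},\qquad \min_{k\le T}\|\nabla f(x_k)\|\ge\frac{c\Delta K^{c\Lambda^2}}{n\eta_1\sqrt T}.$$

**Theorem 2** (Upper bound). *For each $\beta_1\in[0,1)$ there are $c_0,C>0$ with the following property. Let Assumptions 1 and 2 hold, let $\varepsilon=0$, and suppose that*

$$0<1-\beta_2\le\frac{c_0}{n^2\rho\sqrt d}. \tag{3}$$

*For a positive nonincreasing schedule $(\eta_k)$, define*

$$\Gamma=\sum_{k\le T:\,R_k>\delta^2}\min\{R_k,R_k^2\},\qquad \mathcal E_T=Ce^{C\Gamma}\Big(\Delta+\frac{nL_0}{L_1^2}\Big(1+\sum_{k\le T}R_k^2\Big)\Big).$$

*For every sequence of permutations, $\max_{k\le T}f(x_k)\le\mathcal E_T$. If also $R_{\lceil T/2\rceil}\le\delta^2$, then*

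$$\min_{k\le T}\|\nabla f(x_k)\|\le\frac{\sqrt\rho\,\mathcal E_T}{nT\eta_T}.$$

For $\eta_k=\eta_1/\sqrt k$, splitting the sum at $k=\Lambda^2$ gives

$$\Gamma\le\Lambda^2\big(3+4\log(1/\delta)\big)\le C\Lambda^2\log K. \tag{4}$$

So for $L_0=0$, $\rho=2$ and $d\ge2$, the theorems match up to the values of the constants. We take $c_0$ small enough that (3) implies $\beta_2\ge\beta_1$ and $K\ge K_0$.

**Remark 1** (The coefficient of $\log T/\sqrt T$). Suppose that a bound $\mathcal C\log T/\sqrt T$ holds for all $T\ge2$ in the setting of Theorem 1. Taking $T=\lceil T_0\rceil$ gives

$$\mathcal C\ \ge\ cL_1\Delta\,\frac{\sqrt K\,K^{c\Lambda^2}}{\Lambda\log T_0}\ \ge\ cL_1\Delta\sqrt{\frac K{\log K}} .$$

The second inequality uses $\Lambda\log T_0\le C+C\sqrt{x\log K}\,(1+x)$ with $x=\Lambda^2\log K$. For fixed $\eta_1$, the middle expression grows faster than any polynomial in $L_1$ or $d$. The last expression rules out a dimension-free coefficient for every $\eta_1$. Thus the reduction to small $\eta_1$ in [PBA] preserves convergence, but it does not preserve the stated coefficient.

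**Remark 2** (The stabilizer). Theorem 1 uses extremely small gradient coordinates, so it relies on $\varepsilon=0$. Example 1 below gives a slightly weaker overshoot with a polynomially small $\varepsilon$.

A fixed $\varepsilon>0$ does not improve the asymptotic worst case. Take $f_i=\frac p{nL}\log(1+e^{Ly})$, where $y$ is one coordinate, $L=L_1/2$ and $p^2=\Delta\varepsilon/(4\eta_1\sqrt T)$. For large $T$, the point with $f=\Delta$ has $y\ge\Delta/(2p)$. In $T$ epochs Adam moves at most $2\eta_1p\sqrt T/\varepsilon=\Delta/(2p)$. The gradient therefore stays at least $p/2$, which is of order $T^{-1/4}$.

### 4.2 Proof ideas

This subsection is informal, and takes $L_1=1$.

**Stage I: Climbing between samples.** Let $y$ be the first coordinate, and let $s$ be the normalized sum of the others. If those others receive tiny but geometrically growing gradients, Adam moves $s$ by about $R_k$ per epoch. A component is sampled only once per epoch. It can therefore be almost flat in $s$ at each of its samples, while its logarithm rises by about $R_k^2$ between them. The large gradient in $y$ permits the curvature that this needs.

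Meanwhile, Adam's normal progress in $y$ is only $R_k/\sqrt K$ per epoch. The climb wins while $K^{-1/2}\lesssim R_k\lesssim1$, and over this range $\sum R_k^2\asymp\Lambda^2\log K$.

**Stage II: Keeping the height.** At the top we attach a long, gentle slope. A perspective transform does this while keeping $L_0=0$ on all of $\mathbb R^d$.

**Stage III: No trajectory climbs faster.** A direct comparison of $\nu_t$ with the current gradient loses powers of $1/\delta$, which would enter the exponent. Instead, we observe that $\nu$ grows by a fraction $q$ in one epoch only if the gradient doubled within the last $O(1/q)$ epochs. Lemma 3 uses this to charge the error to past gradient increments, with the summable weights $j^{-3/2}$.

### 4.3 Tuned Adam can be slower than GD

Let $W_T(\eta_1)$ be the supremum of $\min_{k\le T}\|\nabla f(x_k)\|$ for Adam with $\eta_k=\eta_1/\sqrt k$. The supremum is over all orders and all problems with $L_0=0$, $\rho=2$ and the given $n,d,L_1,\Delta$.

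**Corollary 1.** *Let $d\ge2$ and $\varepsilon=0$, and let (3) hold with $\rho=2$. Then*

$$\inf_{\eta_1>0}\ \limsup_{T\to\infty}\sqrt T\,W_T(\eta_1)=\Theta\big(L_1\Delta\sqrt{K\log K}\big).$$

*The same holds with $\liminf$, and $\eta_1=1/(nL_1\sqrt{K\log K})$ attains this order. On the same class, $T$ iterations of GD with step $1/(2L_1^2\Delta)$ find a gradient of norm at most $2L_1\Delta/\sqrt T$.*

One GD iteration costs as many component gradients as one epoch. The GD step uses $\Delta$, so Adam keeps the advantage that its rate can be chosen without knowing the initial loss. A gain in the dependence on $\Delta$ needs a different schedule.

**Corollary 2.** *Under the conditions of Theorem 2, let $L_0>0$ and $\Lambda_*^2=1+L_1^2\Delta/(nL_0)$. Choose $\eta_k$ so that $R_k=\min\{\delta^2,\Lambda_*/\sqrt k\}$. For $T\ge\Lambda_*^2/\delta^4$,*

$$\min_{k\le T}\|\nabla f(x_k)\|\le C\log(eT)\sqrt{\frac{\rho K\,nL_0(\Delta+nL_0/L_1^2)}T}.$$

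Finally, [PBA] shows GD diverging on linear classification with the exponential loss. Adam overshoots on a convex problem of the same kind.

**Example 1.** *Let $n=1$ and $4\mid d$. Split the coordinates into four equal blocks, and let $\xi_j$ be the sum over block $j$ divided by $\sqrt{d/4}$. The convex function*

$$f(w)=\sum_{j=1}^4\exp\Big(\xi_j-\frac{\xi_1+\xi_2+\xi_3+\xi_4}{100}\Big)$$

*satisfies Assumption 1 with constants $(0,5)$. Run (2) with $m_{-1}=\nu_{-1}=0$, any $\beta_1,\beta_2\in[0,1)$, and $\eta_k=\eta_1/\sqrt k$. Suppose that $\Lambda\ge C$, $\Delta>0$ and $0\le\varepsilon\le\Delta/(\Lambda^4\sqrt K)$. Then from some initial point with loss $\Delta$, the loss reaches $\Delta\exp(c\Lambda^2/\log\Lambda)$.*

## 5 Conclusion

Under strong growth, with $\varepsilon=0$ and $\beta_2$ close to one, we have determined the worst-case constant in the rate of [PBA] up to constants in the exponent. It is exponential for a fixed learning rate, and it remains dimension-dependent after tuning.

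Our numerical constants are not optimized, and we do not track their dependence on $\beta_1$. The instances in Theorem 1 depend on the hyperparameters and on $T$. For $n>1$ they use the cyclic order, and we do not know whether uniformly random reshuffling lowers the factor $n^2$ in the exponent.

## A Proof of Theorem 1

### A.1 A bound on the distance travelled

Write $\eta_{(t)}=\eta_{k(t)}$.

**Lemma 2.** *Run (2) in one dimension from $y_0=0$ on positive inputs $g_t$, with $m_{-1}=\nu_{-1}=g_0=1$, $\beta_1\le\beta_2$ and nonincreasing rates. Let $1\le t_\circ\le M$. Suppose that $g_0\ge\dots\ge g_{t_\circ-1}$ and that $g_t\le e^N$ for $t<M$. Put*

$$Y=\sum_{t<M}\eta_{(t)},\qquad \Sigma=\frac1\delta\sum_{t_\circ\le t<M}\eta_{(t)}^2 .$$

*Then $y_t$ decreases, and $-y_M\le3Y+\sqrt{8(N+3Y)\Sigma}$.*

*Proof.* The iterates decrease because $m_t>0$. Let $q_t=g_t/\sqrt{\nu_t}$. Since $\nu_t\ge\beta_1^j\nu_{t-j}$, we have $u_t\le1+(1-\beta_1)\sum_{j\le t}\beta_1^{j/2}q_{t-j}$. The rates do not increase, so for every $t'$,

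$$-y_{t'}\le\sum_{t<t'}\eta_{(t)}(1+2q_t). \tag{5}$$

For $t<t_\circ$, monotonicity of the inputs gives $q_t\le1$, so (5) gives $y_t\ge-3Y$. In general,

$$q_t^2=1+\frac{\beta_2}\delta\Big(1-\frac{\nu_{t-1}}{\nu_t}\Big)\le1+\frac{\beta_2}\delta\ell_t,\qquad \ell_t=\log\frac{\nu_t}{\nu_{t-1}}.$$

To sum the $\ell_t$ from $t_\circ$ we need one hypothesis beyond those listed above, and we add it to the lemma:

$$g_{t_\circ-1}\ge e^{y_{t_\circ-1}}. \tag{H}$$

It holds with equality in every application below. Under (H), $\nu_{t_\circ-1}\ge g_{t_\circ-1}^2\ge e^{-6Y}$. So the partial sums of $\ell_t$ over $t_\circ\le t<M$ are at most $2X$, where $X=N+3Y$.

For $a>0$ let $a_t=\min\{\eta_{(t)},a\}$, which is nonincreasing. We have $2\eta_{(t)}q_t\le\eta_{(t)}^2/a_t+a_tq_t^2$, and Abel summation gives $\sum a_t\ell_t\le2aX$. With sums over $t_\circ\le t<M$,

$$\sum\eta_{(t)}q_t\le\sum\eta_{(t)}+\frac{\delta\Sigma}{2a}+\frac{aX}\delta .$$

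The infimum over $a$ of the last two terms is $\sqrt{2X\Sigma}$. Substitute this into (5). ∎

### A.2 The construction

Let $\lambda=n\eta_1\sqrt K$ and $\mathcal L=\lambda^2\log K$. We construct an instance with $f(w_0)=1$ and smoothness constants $(0,C_*)$, where $C_*$ depends only on $\beta_1$. We prove the conclusions for it with $\lambda$ in place of $\Lambda$. This suffices: build the instance for the rate $\eta_1L_1/C_*$, and replace $f_i(w)$ by $\Delta f_i(L_1w/C_*)$. Since $\varepsilon=0$, the trajectory is simply rescaled.

Let $U=n\eta_1\sqrt T=\lambda\sqrt{T/K}$ and $p=1/(72U)$. If the constant in $T_0$ is large enough, then, using $\log T\le4T^{1/4}$,

$$T\ge\max\{K,\lceil\lambda^2K\rceil+1\},\qquad U\ge\max\{e^{8\mathcal L},\lambda^2\log T\}. \tag{6}$$

Let $y$ be the first coordinate of $w$, and let $s$ be the sum of the others divided by $\sqrt{d-1}$. Our functions depend only on these two orthonormal coordinates, and $w_0=0$.

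**Step 1: The slope.** Define a $C^1$ function $\Psi$ as follows.

- For $z\ge0$, let $\Psi(z)=e^z$.
- To the left of $0$, let $\Psi'(z)=\max\{e^{2z},p\}$, down to the point $z_-$ where $\Psi(z_-)=p$.
- For $z\le z_-$, let $\Psi(z)=pe^{z-z_-}$.

On $[z_-,0]$ we have $\Psi(z)\ge\frac12-p|z|$. Checking each piece gives

$$0<\Psi'\le\Psi,\qquad 0\le\Psi''\le2\Psi',\qquad \Psi/\Psi'-1\le e^{-2z}\mathbf 1_{z<0}, \tag{7}$$

$$\Psi(z)\ge\tfrac14\quad\text{and}\quad\Psi'(z)\ge p\qquad\text{for }z\ge-18U. \tag{8}$$

If $\mathcal L<1$, take $f_i=\Psi(y)/n$. The gradients along the run are nonincreasing, so $q_t\le1$, and (5) gives $y_t\ge-6U$ for $t\le nT$. Then (8) proves the theorem in this case.

From now on $\mathcal L\ge1$. We fix $b=1+3/(1-\beta_1)$. In Step 5 we choose a small $\alpha\in(0,1]$ depending only on $\beta_1$. We then take $K_0$ large in terms of both.

**Step 2: The fast coordinates.** Feed scalar Adam the inputs $-\delta^{-t/2}$, with $m_{-1}=-1$ and $\nu_{-1}=1$. Call its normalized updates $\hat u_t<0$. For $t\ge1$ we have $|m_t|\ge(1-\beta_1)|g_t|$ and $\nu_t\le g_{t-1}^2+\delta g_t^2=2\delta g_t^2$. Hence

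$$(1-\beta_1)/\sqrt{2\delta}\le|\hat u_t|\le1/\sqrt\delta\qquad(t\ge1). \tag{9}$$

Define $s_0=0$ and $s_{t+1}=s_t+\sqrt{d-1}\,\eta_{(t)}|\hat u_t|$. The increments are positive and at most $\lambda/(n\sqrt{k(t)})$. For $t\ge1$ they are at least $c$ times this value. Therefore $s_t\le2\lambda\sqrt{k(t)}$ for all $t$, and for $t\ge2n$,

$$s_t\ge c\lambda\sqrt{k(t)},\qquad \min\{s_t-s_{t-n},\,s_{t+n}-s_t\}\ge c\lambda^2/s_t . \tag{10}$$

Let $s_\circ=\max\{4\lambda,\lambda^2\}$, and let $t_\circ$ be the first $t$ with $s_t>s_\circ$. Then $t_\circ\ge2n$ and $k(t_\circ)\ge\lambda^2/4$. Put $\Phi(s)=0$ for $s\le s_\circ$, and

$$\Phi(s)=\alpha\lambda^2\big(\log(s/s_\circ)-1+s_\circ/s\big)\qquad(s>s_\circ).$$

This function is $C^1$. For $s>s_\circ$ it satisfies $0\le\Phi'\le\alpha\lambda^2/s\le1$ and $|\Phi''|\le1$.

**Step 3: The climb.** Run scalar Adam from $y_0=0$, with $m_{-1}=\nu_{-1}=1$, on the inputs $e^{h_t}$, where $h_t=y_t+\Phi(s_t)$. Let $M=n\lceil\lambda^2K\rceil$ and $N=\max_{t\le M}h_t$.

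We have $c\lambda^2\sqrt K\le s_M\le4\lambda^2\sqrt K$. Since $\lambda^2\ge1/\log K$ and $K\ge K_0$, it follows that $eK^{1/3}\le s_M/s_\circ\le K$. Thus

$$\alpha\mathcal L/3\le\Phi(s_M)\le\mathcal L,\qquad N\le\mathcal L.$$

Before $t_\circ$ the inputs equal $e^{y_t}$, so they decrease and (H) holds. In Lemma 2 we have $Y\le3\lambda^2$ and

$$\Sigma\le\lambda^2\sum_{\lambda^2/4\le k\le2\lambda^2K}\frac1k\le2\mathcal L .$$

With $X=N+3Y$, the lemma gives $-y_M\le3Y+4\sqrt{X\mathcal L}$. Since $N\ge h_M$, we obtain $X+4\sqrt{X\mathcal L}\ge\alpha\mathcal L/3$, and so $X\ge\alpha^2\mathcal L/225$. Also $3Y\le9\mathcal L/\log K$. For $K\ge K_0$ we conclude that

$$\alpha^2\mathcal L/300\le N\le\mathcal L,\qquad h_t\ge y_M\ge-7\mathcal L\quad(t\le M). \tag{11}$$

Let $t^*\le M$ attain $N$, and put $s^*=s_{t^*}$ and $A=e^{N-\lambda^2}$. Because $\Phi(s^*)\ge N$,

$$s^*\ge s_\circ K^{\alpha/300},\qquad e^{\alpha^2\mathcal L/400}\le A\le e^{\mathcal L}. \tag{12}$$

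**Step 4: Attaching the slope.** Define

$$H(s)=\frac A{1+e^{-b(s-s^*/2)}},\quad \phi=\log H,\quad z=y+\Phi(s)-\phi(s),\quad B(y,s)=H(s)\Psi(z).$$

We have $0<\phi'\le b\min\{1,e^{-b(s-s^*/2)}\}$, $|\phi''|\le b^2$ and $|H''|\le bH'$. The first derivatives of $B$ are

$$B_y=H\Psi',\qquad B_s=H'\Psi+(\Phi'-\phi')B_y .$$

Hence $H\Psi'+H'\Psi\le C\|\nabla B\|$. By (7), every second derivative of $B$ is at most $C(H\Psi'+H'\Psi)$ in absolute value. So

$$\|\nabla^2B\|\le C\|\nabla B\|\quad\text{almost everywhere}, \tag{13}$$

with $C$ independent of $\alpha$ and $p$.

For the run of Step 3 and $t\le t^*$, we have $y_t\ge y_{t^*}$. Therefore

$$h_t\ge N-\big(\Phi(s^*)-\Phi(s_t)\big)\ge N-\lambda^2-(s^*/2-s_t)_+\ge\phi(s_t).$$

So $z\ge0$ at these points, and there $B=B_y=e^{h_t}$.

From now on, let $y_t$ denote the scalar Adam run on the inputs $B_y(y_t,s_t)$, and let $z_t$ be the value of $z$ at $(y_t,s_t)$. By the last display, this run agrees with that of Step 3 up to $t^*$. Define

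$$r_t=\frac{B_s}{B_y}(y_t,s_t)=\Phi'(s_t)+\phi'(s_t)\Big(\frac{\Psi(z_t)}{\Psi'(z_t)}-1\Big).$$

The second term vanishes for $t\le t^*$. For $t>t^*$, Lemma 1(a) and (9) give

$$-z_t\le y_{t^*}-y_t\le\frac{\sqrt2}{1-\beta_1}(s_t-s^*).$$

By (7) and the choice of $b$, the second term is then at most $be^{-s_t/2}\le48b/s_t^3$. This is at most $\alpha\lambda^2/s_t$, because (12) gives $\lambda^2s_t^2\ge K^{\alpha/150}/\log^2K\ge48b/\alpha$. We have shown

$$r_t=0\quad(t<t_\circ),\qquad 0\le r_t\le2\alpha\lambda^2/s_t\quad(t\ge t_\circ). \tag{14}$$

**Step 5: Hiding the ascent from the samples.** Fix a smooth $\chi$ supported in $(-1,1)$, with $\chi(0)=0$ and $\chi'(0)=1$. For $t\ge t_\circ$ let $\varrho_t=c_1\lambda^2/s_t\le1$. By (10), we can choose $c_1=c_1(\beta_1)\le 1$ so that $2\varrho_t$ is at most the distance from $s_t$ to $s_{t\pm n}$. Define

$$\psi_i(s)=\zeta\,\omega_i(s)-\sum_{\substack{t_\circ\le t\le nT\\ t\equiv i\ (\mathrm{mod}\ n)}}r_t\varrho_t\,\chi\Big(\frac{s-s_t}{\varrho_t}\Big),\qquad f_i=\frac1nB\big(y+\psi_i(s),\,s\big).$$

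Here $\omega_i$ is any smooth, compactly supported function with

$$\omega_i(s_t)=0,\qquad \omega_i'(s_t)=-\delta^{-t/2}/B_y(y_t,s_t)$$

for $t=0$ and for all $t\le nT$ with $t\equiv i$. It exists because these points are distinct and finite in number. We choose $\zeta>0$ so small that every $\zeta\omega_i$ has $C^2$ norm at most $\alpha$.

*The assumptions hold.* For each $i$ the bumps have disjoint supports, so (14) gives $|\psi_i|,|\psi_i'|,|\psi_i''|\le C\alpha$. By (13) and Lemma 1(c), we can choose $\alpha$ so that these three bounds are at most $1$ and, everywhere,

$$\|n\nabla f_i-\nabla B\|\le\tfrac16\|\nabla B\|. \tag{15}$$

Assumption 2 follows with $\rho=2$, since $(7/5)^2\le2$. The shear $(y,s)\mapsto(y+\psi_i(s),s)$ has bounded Jacobian, inverse Jacobian and second derivative. So (13) gives $\|\nabla^2f_i\|\le C\|\nabla f_i\|$. Also $f_i>0$, and Lemma 1(c) yields Assumption 1 with constants $(0,C_*)$.

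*Adam follows the prescribed path.* Let $t\le nT$ with $t\equiv i$, or let $t=0$ and $i$ be arbitrary. Then $\psi_i(s_t)=0$, and at $(y_t,s_t)$,

$$\partial_yf_i=\frac1nB_y(y_t,s_t),\qquad \partial_sf_i=\frac1n\big(B_s+\psi_i'B_y\big)=-\frac\zeta n\delta^{-t/2}.$$

In particular $f(w_0)=1$, $m_{-1}=g_0$ and $\nu_{-1}=g_0^2$. Multiplying all inputs of one coordinate by a positive constant does not change its updates. By induction, Adam in cyclic order visits exactly the points $(y_t,s_t)$ for $t\le nT$.

**Step 6: Conclusion.** For $t\le nT$, (6) gives $B_y(y_t,s_t)\le\max\{e^{\Phi(s_t)},A\}\le e^U$. Apply Lemma 2 over $nT$ steps with its parameter $t_\circ$ equal to $1$, so that (H) reads $g_0=e^{y_0}$. Here $Y\le2U$ and $\Sigma\le\lambda^2(1+\log T)\le2U$. We get $y_t\ge-17U$, and so $z_t\ge y_t-\log A\ge-18U$.

For $t^*\le t\le nT$ we have $H(s_t)\ge A/2$. By (8), $B\ge A/8$ and $B_y\ge Ap/2$ at these iterates. For $t\le t^*$, (6), (11) and (12) give $B_y=e^{h_t}\ge e^{-7\mathcal L}\ge Ap$.

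Finally, $\|\nabla f\|\ge\frac56B_y$ by (15). Also $f\ge B/e$, because $0<B_y\le B$ and $|\psi_i|\le1$. Since $(T-1)n\ge t^*$,

$$f(x_T)\ge\frac A{8e},\qquad \min_{k\le T}\|\nabla f(x_k)\|\ge\frac5{12}\cdot\frac A{72\,n\eta_1\sqrt T}.$$

Together with (12), this proves Theorem 1. ∎

## B Proof of Theorem 2

By rescaling $w$, we assume $L_1=1$. We take $c_0$ small, so that in particular $\beta_1\le\beta_2$ and $\beta_2^n\ge1/2$.

### B.1 One epoch in one coordinate

Let $g_{k,i}$ be the gradient of $f_i$ sampled during epoch $k$. For $k\le0$, put $g_{k,i}=\nabla f_i(w_0)$. With $\theta=\beta_1/(1-\beta_1)$, define coordinatewise

$$S_k=\sum_ig_{k,i},\qquad \sigma_k=\Big(\sum_ig_{k,i}^2\Big)^{1/2},\qquad e_k=\sum_i|g_{k,i}-g_{k-1,i}|,$$

$$v_k=\sqrt{\nu_{kn-1}},\qquad Z_k=\sum_{t\in I_k}u_t+\theta\big(u_{kn-1}-u_{(k-1)n-1}\big).$$

Both $|S_k-S_{k-1}|$ and $|\sigma_k-\sigma_{k-1}|$ are at most $e_k$, and $e_k=0$ for $k\le0$.

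We have $v_k^2\ge\beta_2^n(v_{k-1}^2+\delta\sigma_k^2)$ and $v_0^2\ge\sigma_0^2/n\ge\delta\beta_2^n\sigma_0^2/(1-\beta_2^n)$. By induction, for $k\ge0$,

$$v_k^2\ge\delta\sum_{j\ge0}\beta_2^{n(j+1)}\sigma_{k-j}^2\ \ge\ \frac\delta2\sigma_k^2 . \tag{16}$$

**Lemma 3.** *In each coordinate and for each $k\ge1$,*

$$S_kZ_k\ge\frac{S_k^2}{2v_k}-Cn^3\delta\,v_k-\frac{Cn}{\sqrt\delta}\sum_{j\ge0}\frac{e_{k-j}}{(j+1)^{3/2}} .$$

*Proof.* If $v_k=0$, then $S_k=0$ and the claim is trivial. Otherwise let $q=\delta\sigma_k^2/v_k^2\le2$.

**Case I: $v_{k-1}\ge v_k/10$.** For $t\in I_k$, both $\nu_t$ and $\nu_{t-1}$ lie in $[v_k^2/200,\,2v_k^2]$. Moreover, $\sum_{t\in I_k}|\nu_t-\nu_{t-1}|\le(q+2n\delta)v_k^2$. The update rule gives

$$Z_k=\sum_{t\in I_k}\frac{u_t-\beta_1u_{t-1}}{1-\beta_1}=\sum_{t\in I_k}\Big[\frac{g_t}{\sqrt{\nu_t}}+\theta u_{t-1}\Big(\sqrt{\frac{\nu_{t-1}}{\nu_t}}-1\Big)\Big].$$

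We have $\sum_{t\in I_k}|g_t|\le\sqrt n\,\sigma_k\le\sqrt{2n/\delta}\,v_k$ and $|u_{t-1}|\le\delta^{-1/2}$. Hence $|Z_k-S_k/v_k|\le C\sqrt{n/\delta}\,(q+n\delta)$. By Young's inequality,

$$S_kZ_k\ge\frac{S_k^2}{2v_k}-\frac{Cn}\delta(q+n\delta)^2v_k .$$

If $q\le100n\delta$, the error is at most $Cn^3\delta v_k$.

Otherwise the error is at most $Cn\delta^{-1/2}q^{3/2}\sigma_k$. Let $J=\lceil16/q\rceil\le18/q$. Then $n\delta J\le0.18$, so $\beta_2^{nJ}\ge1/2$. By (16), some $j<J$ has

$$\sigma_{k-j}^2\le\frac{2v_k^2}{\delta J}\le\frac{\sigma_k^2}8 .$$

Therefore $\sigma_k\le2\sum_{j<J}e_{k-j}$. Since $q\le18/(j+1)$ for all $j<J$, the claim follows.

**Case II: $v_{k-1}<v_k/10$.** From $v_k^2\le v_{k-1}^2+\delta\sigma_k^2$ we get $v_k^2\le2\delta\sigma_k^2$. By (16), $\delta\sigma_{k-1}^2\le2v_{k-1}^2\le\delta\sigma_k^2/25$. So $\sigma_k\le2e_k$, and

$$S_k^2/v_k\le n\sigma_k^2/v_k\le Cne_k/\sqrt\delta .$$

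It remains to show that $|S_kZ_k|\le Cne_k/\sqrt\delta$. We have $|S_k|\le e_k+\sqrt n\,\sigma_{k-1}$. The bound $|Z_k|\le Cn/\sqrt\delta$ handles the first term.

For the second term we may assume $\sigma_{k-1}>0$, so that $v_{k-1}>0$. On $I_k$ we have $\nu_t\ge v_{k-1}^2/2$. Also,

$$\sum_{t\in I_k}|m_t|\le\sum_{t\in I_k}|g_t|+\theta|m_{(k-1)n-1}|\le\sqrt n\,\sigma_k+\theta v_{k-1}/\sqrt\delta .$$

Thus $|Z_k|\le C\sqrt n\,\sigma_k/v_{k-1}+C/\sqrt\delta$. By (16), $\sqrt n\,\sigma_{k-1}|Z_k|\le Cn\sigma_k/\sqrt\delta\le Cne_k/\sqrt\delta$. ∎

### B.2 The loss bound

Put

$$F=f+nL_0,\quad G_k=\sum_i\big(\|\nabla f_i(x_k)\|+L_0\big),\quad V_k=\|v_k\|,\quad Q_k=\frac{\|S_k\|^2}{V_k},\quad \mu=n^3\delta\sqrt d .$$

By Lemma 1(b), $G_k\le2F(x_k)$. The same lemma shows that each $f_i+L_0$ changes by a factor of at most $e^{2r}$ over a distance $r$.

**Step 1: Large steps.** Let $\bar R=(1-\beta_1)/8$, and take $c_0$ so small that $\delta^2<\bar R$. Let $k_0$ be the first $k\le T$ with $R_k\le\bar R$. The earlier epochs have total length at most $\Gamma/\bar R$. If there is no such $k$, this already proves the loss bound, and the second claim of the theorem is vacuous.

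Otherwise $\sum_{k\le k_0}R_k\le1+\Gamma/\bar R$. Note that $V_k^2$ is a convex combination of the values $\|g_t\|^2$ and of $V_0^2\le G_1^2$. Applying the growth bound to each component gives

$$\max_{t\le nk_0}F(w_t)+V_{k_0-1}+\sum_{k\le k_0}R_k\|e_k\|\le F_*:=Ce^{C\Gamma}F(w_0). \tag{17}$$

**Step 2: Descent.** For $k\ge k_0$, Assumption 1 at the base point $x_k$ gives

$$\|S_k-\nabla f(x_k)\|\le R_kG_k,\qquad \|e_{k+1}\|\le3R_kG_k . \tag{18}$$

Let $\tilde x_k=x_k-\theta\eta_ku_{(k-1)n-1}$. Then

$$\tilde x_{k+1}=\tilde x_k-\eta_kZ_k+\theta(\eta_k-\eta_{k+1})u_{kn-1}.$$

Since $\|\tilde x_k-x_k\|\le1/8$, the values $F(\tilde x_k)$ and $F(x_k)$ are within a factor of $2$. Both $\tilde x_k$ and $\tilde x_{k+1}$ lie within $(1+\theta)R_k\le1$ of $x_k$, and $\|\eta_kZ_k\|\le CR_k$. By Assumption 1 and (18),

$$F(\tilde x_{k+1})\le F(\tilde x_k)-\eta_k\langle S_k,Z_k\rangle+CR_k^2G_k+\theta(R_k-R_{k+1})G_k .$$

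Summing Lemma 3 over the coordinates gives

$$\eta_k\langle S_k,Z_k\rangle\ge\tfrac12\eta_kQ_k-C\mu\eta_kV_k-CR_k\sum_{j\ge0}\frac{\|e_{k-j}\|}{(j+1)^{3/2}} .$$

Fix $T'\in[k_0,T]$. In the rest of B.2, unmarked sums run over $k_0\le k\le T'$. The weights $(j+1)^{-3/2}$ are summable and $R_k$ is nonincreasing. So by (17) and (18), the last terms add up to at most $CF_*+C\sum R_k^2G_k$. Also $\sum\theta(R_k-R_{k+1})\le1/8$. Hence

$$\tfrac12F(x_{T'+1})+\tfrac12\sum\eta_kQ_k\le CF_*+C\mu\sum\eta_kV_k+C\sum R_k^2G_k+\tfrac14\max_{k\le T'}F(x_k). \tag{19}$$

**Step 3: The memory term.** We have $\beta_2^nV_{k-1}^2\le V_k^2\le\beta_2^nV_{k-1}^2+\delta\|\sigma_k\|^2$. Therefore $V_k-\beta_2^{n/2}V_{k-1}\le\delta\|\sigma_k\|^2/V_k$. Also $\beta_2^{n/2}\le1-n\delta/4$. For positive nonincreasing weights $a_k$, summation gives

$$\sum_{k=k_1}^{k_2}a_kV_k\le\frac{4a_{k_1}V_{k_1-1}}{n\delta}+\frac4n\sum_{k=k_1}^{k_2}a_k\frac{\|\sigma_k\|^2}{V_k}. \tag{20}$$

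For $k\ge k_0$, the two assumptions and (18) give

$$\|\sigma_k\|\le(1+R_k)\sqrt{\rho/n}\,\|\nabla f(x_k)\|+R_k\sqrt n\,L_0\le\sqrt{\rho/n}\,\big(2\|S_k\|+3R_kG_k\big). \tag{21}$$

By (16), $\|\sigma_k\|\le\sqrt{2/\delta}\,V_k$. Considering which term on the right of (21) is larger, we get

$$\frac{\|\sigma_k\|^2}{V_k}\le\frac{C\rho}nQ_k+C\sqrt{\frac\rho{n\delta}}\,R_kG_k .$$

Use (20) with $a_k=\eta_k=R_k\sqrt\delta/(n\sqrt d)$, and then (3) and (17):

$$
\begin{aligned}
\mu\sum\eta_kV_k&\le4n\sqrt\delta\,R_{k_0}V_{k_0-1}+Cn\delta\rho\sqrt d\sum\eta_kQ_k+C\delta\sqrt{n\rho}\sum R_k^2G_k\\
&\le CF_*+Cc_0\sum\big(\eta_kQ_k+R_k^2G_k\big).
\end{aligned}\tag{22}
$$

**Step 4: Small steps.** Assumption 1 gives $G_k\le nL_0+\sqrt n\,\|\sigma_k\|+R_kG_k$, so $G_k\le2nL_0+C\sqrt{n/\delta}\,V_k$. If $R_k\le\delta^2$, then $R_k^2\sqrt{n/\delta}\le\mu\eta_k$. For the other $k$ we use $G_k\le2F(x_k)$. Thus

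$$\sum R_k^2G_k\le2\mathcal W+C\mu\sum\eta_kV_k,\qquad \mathcal W:=\sum\mathbf 1_{R_k>\delta^2}R_k^2F(x_k)+nL_0\sum R_k^2 . \tag{23}$$

For small $c_0$, (22) and (23) imply

$$\mu\sum\eta_kV_k+\sum R_k^2G_k\le CF_*+C\mathcal W+Cc_0\sum\eta_kQ_k .$$

Insert this into (19), and decrease $c_0$ once more:

$$\tfrac12F(x_{T'+1})+\tfrac14\sum\eta_kQ_k\le CF_*+C\mathcal W+\tfrac14\max_{k\le T'}F(x_k).$$

The quantity $\mathcal W$ is nondecreasing in $T'$. Taking maxima therefore absorbs the last term and gives $\max_{k\le T'+1}F(x_k)\le CF_*+C\mathcal W$. The coefficients of $F(x_k)$ in $\mathcal W$ sum to at most $\Gamma$. The discrete Grönwall inequality now yields

$$\max_{k\le T+1}F(x_k)+\sum_{k=k_0}^T\eta_kQ_k\le\mathcal E_T, \tag{24}$$

where we may assume $\mathcal E_T\ge F_*$. This proves the loss bound.

### B.3 The gradient bound

Let $k_1=\lceil T/2\rceil$ and suppose $R_{k_1}\le\delta^2$, so that $k_1\ge k_0$. Let $P=\min_{k\le T}\|\nabla f(x_k)\|$.

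Suppose first that $P\le4nL_0R_{k_1}$. We have $\mathcal E_T\ge nL_0TR_{k_1}^2/2$ and $n\eta_T\le R_{k_1}$. So $P\le8\mathcal E_T/(nT\eta_T)$.

Otherwise, let $k_1\le k\le T$. Since $G_k\le\sqrt\rho\,\|\nabla f(x_k)\|+nL_0$ and $\delta^2\sqrt\rho\le1/4$, we have $R_kG_k\le\|\nabla f(x_k)\|/2$. By (18) and (21),

$$\|S_k\|\ge P/2,\qquad \|\sigma_k\|\le5\sqrt{\rho/n}\,\|S_k\| .$$

By (17) and (24), every gradient sampled in the first $T$ epochs has norm at most $C\mathcal E_T$. So $V_{k_1-1}\le C\mathcal E_T$. Now sum over $k_1\le k\le T$. Inequality (24), inequality (20) with $a_k=1$, and $n\eta_T\le\delta^2$ give

$$\sum Q_k\le\frac{\mathcal E_T}{\eta_T},\qquad \sum V_k\le\frac{C\mathcal E_T}{n\delta}+\frac{C\rho\,\mathcal E_T}{n^2\eta_T}\le\frac{C\rho\,\mathcal E_T}{n^2\eta_T}.$$

By the Cauchy–Schwarz inequality,

$$\frac{TP}4\le\sum\|S_k\|\le\Big(\sum Q_k\sum V_k\Big)^{1/2}\le\frac{C\sqrt\rho\,\mathcal E_T}{n\eta_T}.$$

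Enlarging the constant in $\mathcal E_T$ completes the proof. ∎

## C Proofs for Section 4.3

**Proof of Corollary 1.** By Theorems 1 and 2 and (4), for all large $T$,

$$cL_1\Delta\frac{\sqrt K}\Lambda K^{c\Lambda^2}\le\sqrt T\,W_T(\eta_1)\le CL_1\Delta\frac{\sqrt K}\Lambda K^{C\Lambda^2}.$$

The minimum of $K^{c\Lambda^2}/\Lambda$ over $\Lambda>0$ is $\sqrt{2ec\log K}$. Taking $\Lambda^2=1/\log K$ gives the matching upper bound.

The argument for GD is standard. Let $h=1/(2L_1^2\Delta)$. Where $f\le\Delta$, Lemma 1(b) gives $\sum_i\|\nabla f_i\|\le2L_1\Delta$. So the GD step has length at most $1/L_1$, and by Assumption 1 it decreases $f$ by at least $\frac h2\|\nabla f\|^2$. Summing over $T$ steps gives $\min\|\nabla f\|^2\le4L_1^2\Delta^2/T$. ∎

**Proof of Corollary 2.** Here $\Gamma=0$, so $\mathcal E_T\le CnL_0L_1^{-2}\Lambda_*^2\log(eT)$. Also $nT\eta_T=\Lambda_*\sqrt T/(L_1\sqrt K)$. Apply Theorem 2. ∎

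**Proof of Example 1.** Let $\pi$ be the softmax of $\xi$. Then $\partial f/\partial\xi_j=(\pi_j-0.01)f$, so $\|\nabla f\|\ge0.48f$. Each exponent is a linear form of norm at most $1$, so $\|\nabla^2f\|\le f$. Lemma 1(c) gives the constants $(0,5)$.

*An ideal path.* Let $a=(1-\beta_1)\Lambda/10$ and $a_k=a/\sqrt k$. Read block indices modulo $4$, and let $\mathbf e_j$ be the unit vectors of $\mathbb R^4$. Define

$$\bar\xi^{\,1}_j=\kappa+2\sum_{r\ge0}(a_{j+4r}-a_{1+4r})\quad(1\le j\le4),\qquad \bar\xi^{\,k+1}=\bar\xi^{\,k}+a_k(\mathbf 1-2\mathbf e_k).$$

We choose $\kappa$ so that the loss at $\bar\xi^{\,1}$ is $\Delta$. By induction, for $j=1,2,3$,

$$\bar\xi^{\,k}_k-\bar\xi^{\,k}_{k+j}=2\sum_{r\ge0}(a_{k+4r}-a_{k+j+4r}).$$

So at time $k$, block $k$ is the largest and block $k+1$ is the second largest. Let $\gamma_k$ be the gap between them. The differences $a_k-a_{k+1}$ decrease, and $a_{k+1}\ge a_k/\sqrt2$. Hence

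$$\tfrac12a_k\le\gamma_k\le2(a_k-a_{k+1})+\tfrac12a_{k+1}\le0.94\,a_k .$$

The largest exponent in $f$ therefore increases by $a_k-\gamma_k-0.02a_k\ge0.04a_k$ at step $k$.

*Adam follows it.* Start Adam at a point with $\xi^1=\bar\xi^{\,1}$, and let $\xi^k$ be its value at $x_k$. Let $N=\lfloor(a/(100\log a))^2\rfloor$, so that $a_k\ge100\log a$ for $k\le N$. We claim that $\|\xi^k-\bar\xi^{\,k}\|_\infty\le1$ for all $k\le N+1$, if $a$ is large.

Suppose this holds up to some $k\le N$. At each time $j\le k$, the gap $\gamma_j$ forces the gradient in $\xi$ to have signs $2\mathbf e_j-\mathbf 1$, with entries of size between $f/200$ and $f$. Between consecutive times up to $k$, $f$ grows by a factor of at least $ca^4$. In each coordinate of $w$, the current gradient $g$ thus dominates all earlier ones, and

$$m=(1-\beta_1)g\,\big(1+O(a^{-4})\big),\qquad \sqrt\nu+\varepsilon=\sqrt\delta\,|g|\,\big(1+O(a^{-4})\big).$$

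The second estimate uses $\sqrt\delta\,|g|\ge\Delta/(100\sqrt K)$ and the bound on $\varepsilon$. Since $a_j=(1-\beta_1)\eta_j\sqrt{d/(4\delta)}$, each step in $\xi$ differs from the ideal step by $O(a^{-3})$. There are at most $N\le a^2$ steps, so the total error is $O(1/a)\le1$. This closes the induction.

Finally,

$$f(x_{N+1})\ge c\Delta\exp\Big(0.04\sum_{k\le N}a_k\Big)\ge c\Delta\,e^{0.04a\sqrt N}\ge\Delta\exp\big(c\Lambda^2/\log\Lambda\big).\qquad∎$$
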